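# The Miner's Dilemma with Any Number of Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open mining pool can be infiltrated by a rival whose miners collect a share of its revenue and discard the blocks they find. Eyal modeled these attacks as a game and studied its equilibria for two pools and for identical pools. Wang and Chen later proved that the two-pool game has a unique pure Nash equilibrium and price of anarchy at most 2. They conjectured the same for any number of pools.

We analyze Eyal's game, with proportional payouts and loyal infiltrators, for any number of pools of any sizes. A pure equilibrium always exists, and every pure equilibrium wastes at most half of the pooled mining power. This proves the existence and price of anarchy parts of the conjecture. We also prove a bound that goes beyond it: the wasted power never exceeds the size of the largest pool. Both bounds are tight.

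We prove uniqueness when the pools are identical, and when each pool's share of the mining power is below an absolute constant. Uniqueness for arbitrary sizes remains open.

## I. Introduction

Bitcoin [1] pays miners for producing blocks. A small miner rarely produces one, so miners join pools, which measure each member's effort through partial proofs of work and divide their income accordingly. A member can submit the partial proofs and discard the blocks. This is the *block withholding attack* [2].

Eyal [3] considered pools that direct this attack at one another, and showed that universal restraint is never a Nash equilibrium. He found an equilibrium for two pools by symbolic and numerical computation, and a symmetric equilibrium for identical pools. Alkalay-Houlihan and Shah [4] proved existence for two pools and bounded the price of anarchy by 3. Wang and Chen [5] lowered the bound to 2, proved uniqueness, and conjectured that these results hold for any number of pools.

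The two-pool proofs work with explicit formulas for the revenues. With more pools, revenue circulates through a network of infiltrations and the formulas become unmanageable. We follow a single coin through this network instead. After fixing the model in Section II, we show in Section III that the coin's hitting probabilities characterize the equilibria, and we deduce that an equilibrium always exists.

We then bound the mining power lost to attacks, by half of the pooled power in Section IV and by the size of the largest pool in Section V. Sections VI and VII prove uniqueness for identical pools and for small pools. Section VIII examines who gains and who loses.

Our contributions, all for pure equilibria of the game of [3], are as follows.

1. An equilibrium exists for any number of pools of any sizes (Theorem 1).
2. If the pools hold a fraction $M$ of the mining power and the largest holds $m_{\max}$, every equilibrium wastes at most $\min\{M/2,\,m_{\max}\}$ (Theorems 2 and 3).
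3. The price of anarchy is therefore at most 2. If no pool exceeds $1/k$, for an integer $k\ge2$, it is at most $k/(k-1)$, and this value is attained.
4. The equilibrium is unique for identical pools (Theorem 4), and whenever $m_{\max}$ is below a constant that does not depend on the number of pools (Theorem 5).

Section IX reviews earlier work and Section X concludes.

## II. Model and Preliminaries

### A. Model

The total mining power and the total revenue are both 1. There are $p\ge2$ pools of sizes $m_i>0$, with $M=\sum_i m_i\le1$. The remaining power $t=1-M$ mines solo. Indices range over pools unless stated otherwise.

Pool $i$ chooses infiltration rates $x_{ij}\ge0$, with $x_{ii}=0$ and $\sum_jx_{ij}\le m_i$. If $x_{ij}>0$, then $j$ is a *victim* of $i$. A pool is *active* if it has a victim, and *passive* otherwise. Write
$$a_i=\sum_jx_{ij},\qquad b_i=\sum_jx_{ji},\qquad h_i=m_i-a_i,\qquad n_i=m_i+b_i$$
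for the power that pool $i$ sends out, hosts, mines with, and pays.

The *waste* is $X=\sum_ia_i$. The effective power of the system is $H=1-X$, and that of the pools is $S=\sum_ih_i=M-X$. As in [3], the revenue densities solve
$$n_ir_i=\frac{h_i}{H}+\sum_jx_{ij}r_j. \tag{1}$$
If $H=0$, nobody is paid. Without attacks, every $r_i$ is 1.

Pool $i$ maximizes $r_i$, and *equilibrium* means pure Nash equilibrium. The *price of anarchy* is the supremum of $1/H$ over equilibria.

### B. Revenue Identities

For $H>0$, let $u_i=Hr_i$ be the revenue density relative to a solo miner, and let $v_i=1-u_i$. The matrix $\operatorname{diag}(n)-x$ has nonpositive off-diagonal entries and positive column sums $m_j$, so it has a nonnegative inverse. It maps $u$ to $h$ and $v$ to $b$. Hence $0\le u_i\le1$.

When all $u_i$ are positive, put
$$W_i=\frac1{u_i},\qquad w_i=W_i-1=\frac{v_i}{u_i},\qquad e_i=\frac1{m_i}\sum_jx_{ij}v_j .$$
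Rearranging (1) gives
$$n_iu_i=m_i(1-e_i),\qquad m_iw_i=b_i+m_iW_ie_i, \tag{2}$$
$$h_iw_i=b_i+\sum_jx_{ij}\,(1-W_i/W_j). \tag{3}$$
In particular $b_i\le m_iw_i$ and $n_i\le m_iW_i$. Summing (1) gives $\sum_im_iu_i=S$, so
$$X=\sum_im_iv_i,\qquad \sum_ia_iu_i=\sum_ih_iv_i. \tag{4}$$

## III. The Pool Game

### A. Following a Coin

Represent the Bitcoin network by a node 0, with
$$x_{i0}=h_i,\quad x_{0i}=0,\quad m_0=t,\quad n_0=H,\quad r_0=1/H,\quad W_0=1.$$
A coin at node $j\ge0$ moves to pool $i$ with probability $\pi_{ij}=x_{ij}/n_j$, and stops with probability $m_j/n_j$.

Let $q_{ij}$ be the probability that a coin started at $j$ visits $i$, with $q_{ii}=1$. Let $\rho_i=q_{i0}$, and let $s_{ii}=\sum_kq_{ik}\pi_{ki}$ be the probability of returning to $i$.

Let $G$ be the inverse of $\operatorname{diag}(n)-x$ on the nodes $0,\dots,p$. By (1), $r_i=G_{i0}$. Also, $n_iG_{ij}$ is the expected number of visits to $i$ from $j$. Therefore $G_{ij}=q_{ij}G_{ii}$ and $n_iG_{ii}=1/(1-s_{ii})$. With (2), this gives
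$$\rho_iH=m_i(1-e_i)(1-s_{ii}). \tag{5}$$

Regard pool $i$ as dividing $m_i$ among the nodes $j\ne i$, including node 0. Differentiating the inverse matrix shows that the marginal value of power placed at node $j$ is
$$(G_{ii}-G_{ij})\,r_j=G_{ii}(1-q_{ij})\,r_j.$$
When $\rho_i<1$, define
$$\Theta_i=\frac1{1-\rho_i},\qquad\theta_i=\Theta_i-1,\qquad f_{ij}=\Theta_i(1-q_{ij}).$$
Then $f_{ii}=0$ and $f_{i0}=1$. The marginal value of infiltrating $j$, divided by that of mining, is $f_{ij}/W_j$.

Conditioning on the coin's first move gives
$$n_jf_{ij}=m_j\Theta_i+\sum_kx_{kj}f_{ik}\qquad(j\ge0,\ j\ne i). \tag{6}$$
For $j=0$ this reads
$$h_i=t\theta_i+\sum_{j\ne i}h_j(f_{ij}-1). \tag{7}$$

**Lemma 1 (Minimum principle).** *If $i$ is passive, then $f_{ij}=\Theta_i$ for all pools $j\ne i$. If $i$ is active, the minimum of $f_{ij}$ over pools $j\ne i$ is attained at a victim of $i$.*

*Proof.* A coin cannot reach a passive pool from another pool, which gives the first claim. For the second, suppose a minimizer $j$ is not a victim. Then (6) gives $n_jf_{ij}\ge m_j\Theta_i+b_jf_{ij}$, so $f_{ij}\ge\Theta_i$. No value exceeds $\Theta_i$, so all the values are equal. ∎

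### B. Equilibrium Conditions

The next lemma shows that the first-order conditions rule out all profitable deviations, including large ones.

**Lemma 2 (Equilibrium conditions).** *A profile is an equilibrium if and only if every $h_i$ is positive and, for all pools $i\ne j$,*
$$f_{ij}\le W_j,\quad\text{with equality if }x_{ij}>0. \tag{8}$$

*Proof.* In an equilibrium every $r_i$ is positive, since a pool that does not attack earns a positive amount. Thus $H>0$ and $\rho_i>0$.

Suppose $h_i=0$. A coin cannot then move directly from node 0 to $i$, so $\rho_i<1$. Recalling infiltrators is not profitable, so $f_{ij}\ge W_j>1$ for every victim $j$. By Lemma 1, $f_{ij}>1$ for all pools $j\ne i$. Since $H>0$, (7) gives $h_i>0$, a contradiction. So all $h_i$ are positive, all $\rho_i$ are below 1, and (8) is the first-order condition.

Conversely, assume the conditions and let pool $i$ deviate. Mark the new quantities with primes. The other pools still mine, so all $r'_j$ are positive. Put $\lambda_j=\ln(r'_j/r_j)$. In the rest of this proof, sums include node 0.

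Both profiles satisfy $\sum_km_kr_k=1$, so $\ln z\le z-1$ gives
$$\sum_km_kr_k\lambda_k\le0.$$
For a pool $j\ne i$, (1) gives $n'_j=\sum_kx_{jk}(r_k/r_j)\exp(\lambda_k-\lambda_j)$. Also $n'_0=n_0\exp(-\lambda_0)$. Since $\exp(z)\ge1+z$, every node $j\ne i$ satisfies
$$r_j(x'_{ij}-x_{ij})=r_j(n'_j-n_j)\ge\sum_kx_{jk}r_k\lambda_k-n_jr_j\lambda_j .$$

Multiply by $f_{ij}$ and sum over $j$. By (8), $f_{ij}r_j\le1/H$, with equality wherever $x_{ij}>0$. Both strategies sum to $m_i$, so the left side is at most 0. Applying (6) to the right side,
$$0\ge r_i\lambda_i\sum_jx_{ji}f_{ij}-\Theta_i\sum_{k\ne i}m_kr_k\lambda_k\ge r_i\lambda_i\Big(\sum_jx_{ji}f_{ij}+\Theta_im_i\Big).$$
Hence $\lambda_i\le0$, and the deviation does not pay. ∎

### C. Existence

**Theorem 1.** *For any $p\ge2$ and any pool sizes, the game has an equilibrium.*

*Proof.* Fix $0<\eta<(m_{\min}/2p)^2$. The revenues are smooth on the compact convex set of profiles with $h_i\ge\eta m_i$ for all $i$. Map each such $x$ to the Euclidean projection of $x+(\nabla_{x_i}r_i)_i$ onto this set.

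By Brouwer's theorem the map has a fixed point. There, no pool has a feasible direction that increases its revenue to first order. If $h_i>\eta m_i$ for all $i$, then (8) holds and Lemma 2 finishes the proof.

Suppose instead that $h_i=\eta m_i$ for some $i$, and let $J$ be its set of victims. Recalling infiltrators is feasible, so $f_{ij}\ge W_j$ on $J$. By Lemma 1, (7) and (2),
$$\eta m_i=h_i\ge\sum_{j\in J}h_jw_j\ge\eta\sum_{j\in J}m_jw_j\ge\eta\Big(a_i+\sum_{j\in J}m_je_j\Big).$$
Thus $h_i\ge h_jw_j$ and $h_i=m_i-a_i\ge m_je_j$ for every $j\in J$. Choose $j$ with $x_{ij}\ge m_i/2p$.

If $h_j\ge m_j/2$, then $h_i\ge h_jw_j\ge b_j/2\ge m_i/4p$. Otherwise some $k$ has $x_{jk}\ge m_j/2p$. Since $v_k\ge b_k/n_k\ge x_{jk}$, we get $h_i\ge m_je_j\ge(m_j/2p)^2$. In both cases $h_i>\eta$, a contradiction. ∎

### D. General Analysis

From now on $x$ is an equilibrium, and $c$ is a pool with the largest $\Theta_c$.

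**Lemma 3 (Structure).**

*(a) Let $i$ be active. Its victims $j$ satisfy $v_j<\rho_i$. For all pools $j\ne i$ we have $W_{\min}\le f_{ij}\le W_j$. Moreover,*
$$h_i\ge\sum_{j:\,f_{ij}=W_j}h_jw_j\qquad\text{and}\qquad h_i\ge v_{\min}S .$$

*(b) If active pools $i,j$ satisfy $f_{ij}=W_j$ and $f_{ji}=W_i$, then $w_iw_j\le1$.*

*(c) The waste is positive, and every pool with maximal $W_j$ is attacked. Also $W_j<\Theta_c$ for all $j$, and $\Theta_i\le W_j^2$ for all $i\ne j$.*

*(d) Pool $c$ is active. For all pools $j\ne c$ and all $k$, we have $f_{cj}=W_j$ and $x_{kj}W_k\le x_{cj}W_c$.*

*Proof.* (a) A victim has $q_{ij}>0$, so $W_j=f_{ij}<\Theta_i$, that is, $v_j<\rho_i$. The bounds on $f_{ij}$ follow from Lemma 1 and (8). Then (7) gives the first bound on $h_i$. It also gives $h_i\ge w_{\min}(S-h_i)$, which is the second.

(b) By (a), $h_i\ge h_jw_j\ge h_iw_iw_j$.

(c) Without attacks, $f_{ij}=\Theta_i>1=W_j$, contrary to (8). So $X>0$ and $v_{\max}>0$. If a pool $\ell$ with maximal $v_\ell$ were not attacked, (2) would give $v_\ell=e_\ell\le v_\ell a_\ell/m_\ell<v_\ell$. So it is attacked, and (a) gives $W_{\max}<\Theta_c$. Finally, (6) gives $m_j\Theta_i\le n_jW_j\le m_jW_j^2$.

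(d) Put $\sigma_{ij}=W_j-f_{ij}\ge0$, so that $\sigma_{ii}=W_i$. Define $Z_j$ by $m_jZ_j=n_jW_j-\sum_kx_{kj}W_k$. By (6),
$$n_j\sigma_{ij}-\sum_kx_{kj}\sigma_{ik}=m_j(Z_j-\Theta_i)\qquad(j\ne i).$$
If $i$ attacks $j$, this yields $0<x_{ij}W_i\le m_j(\Theta_i-Z_j)$. If nobody attacks $j$, then $Z_j=W_j$. Either way, $Z_j<\Theta_c$.

Take $i=c$ in the display, and let $j\ne c$ maximize $\sigma_{cj}$. If $\sigma_{cj}>0$, then $x_{cj}=0$, so the left side is at least $m_j\sigma_{cj}>0$. But the right side is negative. Hence $\sigma_{cj}=0$ for all $j\ne c$.

The display now gives $x_{cj}W_c=m_j(\Theta_c-Z_j)$. This is positive, and at least $x_{kj}W_k$ for every $k$. ∎

We will also need (6) in a form that compares the $f_{ij}$ with a common level.

**Lemma 4 (Level identities).** *Fix any $W\ge1$. Put $v=1-1/W$, $y_i=\Theta_i/W-1$ and $\gamma_{ij}=1-f_{ij}/W$. Then*
$$x_{ij}=m_jy_i+n_j\gamma_{ij}-\sum_{k\ne i}x_{kj}\gamma_{ik}\qquad(j\neq i), \tag{9}$$
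$$a_i=(M-m_i)y_i+\sum_{j\ne i}(h_j+b_j+x_{ji})\gamma_{ij}, \tag{10}$$
$$h_i=vH+ty_i-\sum_{j\ne i}h_j\gamma_{ij}, \tag{11}$$
$$(1-m_i)y_i=m_i-vH-\sum_{j\ne i}(b_j+x_{ji})\gamma_{ij}. \tag{12}$$
*In particular, $\rho_i\ge m_i$.*

*Proof.* Dividing (6) by $W$ gives (9) when $j$ is a pool, and (11) when $j=0$. Summing (9) over $j\ne i$ gives (10), because $n_j-a_j=h_j+b_j$. Adding (10) and (11) gives (12).

For $W=1$, all $\gamma_{ij}$ with $j\ne i$ are nonpositive. So $(1-m_i)\theta_i\ge m_i$, which means $\rho_i\ge m_i$. ∎

## IV. Half of the Pooled Power

**Theorem 2.** *Every equilibrium satisfies $0<X\le M/2$. Hence the price of anarchy lies in $(1,2]$.*

Positivity is part of Lemma 3(c), so we must prove $X\le S$. We divide the proof by the number of active pools. Put
$$K=\sum_jh_jw_j,\qquad D_j=m_ju_j-h_j=a_ju_j-h_jv_j.$$
By (4), $\sum_jD_j=0$, and for every real $z$,
$$X-K=\sum_jD_j(w_j-z). \tag{13}$$
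By Lemma 3(a,d),
$$\sum_{j\ne c}h_jw_j\le h_c. \tag{14}$$
Consequently, $K\le h_c+h_k$ whenever an active pool $k$ has $f_{kc}=W_c$.

**Lemma 5.** *If $K\le S$ and every active pool has $w_i\le1$, then $X\le S$.*

*Proof.* Active pools have $u_i\ge1/2$, and all pools have $v_j\le W_j/4$. By (4),
$$X/2\le\sum_ia_iu_i=\sum_jh_jv_j\le(S+K)/4\le S/2.\qquad∎$$

### A. One Attacker

A passive pool has $b_j=h_jw_j$ by (3). If only $c$ is active, (14) gives $X=\sum_{j\ne c}b_j\le h_c\le S$.

### B. Two Attackers

Let $c$ and $k$ be the active pools, and let $P$ be the set of passive ones.

Suppose first that $x_{kc}=0$, and let $J\subseteq P$ be the victims of $k$. For $j\in J$, (6) with $i=c$ gives $x_{kj}W_k/W_j\le n_j=h_j+h_jw_j$. By (3), (14) and Lemma 3(a),
$$X=\sum_{j\ne c}b_j\le\sum_{j\ne c}h_jw_j+\sum_{j\in J}x_{kj}\frac{W_k}{W_j}\le h_c+\sum_{j\in J}h_j+h_k\le S.$$

Now suppose that $x_{kc}>0$. Then $f_{kc}=W_c$ and $f_{ck}=W_k$, so $K\le h_c+h_k$ and $w_cw_k\le1$. By Lemma 5 we may assume that one of $w_c,w_k$ exceeds 1. Rename the two pools 1 and 2 so that $w_1<1<w_2$.

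With $(z)_+=\max\{z,0\}$, put
$$R=\sum_{j\in P}h_jv_j(w_1-w_j)_+ .$$
A nonzero term has $w_j<1$ and hence $v_j<1/2$. So $2R\le\sum_{j\in P}h_j$.

Since $x_{1j}\le h_jw_j$ on $P$, (3) for pool 1 gives $x_{21}=b_1\le h_1w_1+R$. Since also $x_{2j}\le h_jw_j$ on $P$, Lemma 3(a) gives $a_2\le h_2+R$. As $u_2<v_2$, it follows that $D_2\le u_2R$. Taking $z=w_1$ in (13),
$$X-K=D_2(w_2-w_1)+\sum_{j\in P}h_jv_j(w_1-w_j)\le u_2w_2R+R\le2R .$$
Hence $X\le h_c+h_k+\sum_{j\in P}h_j=S$.

### C. Three or More Attackers

**Case 1: $W_c=W_{\min}$.** Every active $k\ne c$ has $f_{kc}=W_c$ by Lemma 3(a). So $K\le h_c+h_k$ and $w_cw_k\le1$. In particular $w_c\le1$. By Lemma 5 we may assume that some active $k\ne c$ has $w_k>1$.

We claim that $\alpha=\max_{j\ne c}a_j/h_j$ is at most 1. Let $j$ attain the maximum, and consider a victim $i$ of $j$.

- If $i=c$, then $x_{jc}\le b_c\le h_cw_c$ by (3).
- If $i\ne c$, then $x_{ji}\le x_{ci}$ by Lemma 3(d). So $x_{ji}\le b_i/2\le m_iw_i/2\le(1+\alpha)h_iw_i/2$.

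Summing over the victims and using Lemma 3(a) gives $\alpha\le\max\{1,(1+\alpha)/2\}$, which proves the claim.

Thus $D_j\le h_j(u_j-v_j)$ for $j\ne c$. So $D_j(w_j-w_c)$ is at most 0 when $w_j\ge1$, and at most $h_j$ otherwise. Taking $z=w_c$ in (13) gives
$$X\le K+\sum_{j\ne c,k}h_j\le S.$$

**Case 2: $W_c>W_{\min}$.** Put $u=1/W_{\min}$. The minimum is attained at a pool other than $c$, so Lemma 3(c) gives $u_j\ge u^2$ for all $j$. If $u^2\ge1/2$, then (4) gives $X\le M/2$. So assume $u^2<1/2$.

Put $\xi=h_c/S$. At least two other pools have $h_i\ge(1-u)S$ by Lemma 3(a), so $\xi\le2u-1$. The function $w\mapsto w/(1+w)$ is increasing and concave. Hence (14) and Jensen's inequality give $\sum_{j\ne c}h_jv_j\le S\xi(1-\xi)$. Also $v_c\le1-u^2$. By (4),
$$u^2X\le\sum_jh_jv_j\le S\,\xi\,(2-u^2-\xi).$$
The right side increases in $\xi$ up to $1-u^2/2$, which exceeds $2u-1$. Therefore
$$u^2X\le S(2u-1)(1-u)(3+u)\le S\,\frac{u^2}{4}\,(3+u)\le u^2S.$$
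The middle step uses $(2u-1)+(1-u)=u$. This completes the proof of Theorem 2. ∎

### D. Tightness

The constant 2 is optimal for every $p$. Let $M=1$ and $m_j\le m_1/4$ for $j\ne1$. Let only pool 1 attack, with
$$x_{1j}=\frac{m_1m_j}{2(1-m_1)}.$$
Then $X=m_1/2$, $v_1=m_1/4H$, and $v_j=m_1/2H$ for $j\ne1$.

The values $f_{1j}$ for $j\ne1$ are all equal, so (7) gives $f_{1j}-1=h_1/(1-m_1)=w_j$. Every other pool has $\rho_j=m_j/H\le v_{\min}$. So (8) holds and the profile is an equilibrium. Its waste tends to $1/2$ as $m_1\to1$. For $p=2$ this equilibrium appears in [4].

## V. The Largest Pool

**Theorem 3.** *Every equilibrium satisfies $X\le m_{\max}$.*

*Proof.* Assume for contradiction that $m_i<X$ for all $i$. By Theorem 2, $X\le1/2\le H$.

Let $\ell$ be a pool with maximal $W_\ell$, and write $W,w,u,v,e,\rho,\theta,\Theta$ for its parameters. By (4), $X\le v$. Let $N\ge1$ be the number of attackers of $\ell$, let $\mu\le1-m_\ell$ be their total size, and put $\beta=b_\ell/m_\ell$. By (2),
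$$\beta=w-We,\qquad\text{equivalently}\qquad v=u\beta+e. \tag{15}$$

Apply Lemma 4 at level $W$. By (8), $\gamma_{ij}\ge W_j(v-v_j)\ge0$, and the first inequality is an equality when $i$ attacks $j$. For an attacker $i$ of $\ell$, (9) and (12) give
$$0<\frac{x_{i\ell}}{m_\ell}\le y_i\le\frac{m_i-vH}{1-m_i}<\frac{m_i}H-v .$$
Put $\kappa=1/H-v/X$. Summing over the attackers and using $\mu<NX$,
$$\beta<\mu/H-Nv<\mu\kappa. \tag{16}$$
In particular $\kappa>0$. We show that (15) and (16) are incompatible.

*Step 1: $e\le\rho/2$ and $e\le1/3$.* Each victim $j$ of $\ell$ satisfies
$$x_{\ell j}\le n_jq_{\ell j}=n_jW_j(\rho-v_j)=n_j(\theta-w_j)/\Theta. \tag{17}$$
Since $n_jv_j\le m_jw_j$, we get $x_{\ell j}v_j\le m_j\theta^2/4\Theta=m_j\rho\theta/4$. Summing gives $e\le(\rho/m_\ell-\rho)\theta/4$.

By (5), $\rho/m_\ell\le2(1-e)$. So $e(4+2\theta)\le(2-\rho)\theta$, which simplifies to $e\le\rho/2$. Since $m_\ell<H$, (5) also gives $\rho\le1-e$, and hence $e\le1/3$.

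*Step 2: if $N\ge2$, then $w\le1$.* By (16) and $\rho\le m_\ell/H$,
$$\beta<(1-m_\ell)/H-2v\le2u-\rho.$$
If $u<1/2$, then (15) and Step 1 give
$$1-u<2u^2+\rho\,(1/2-u)\le2u^2+1/2-u.$$
This forces $u>1/2$, a contradiction.

*Step 3: the case $\rho\le v$.* If $N=1$, then (16) gives
$$\beta<X/H-v\le\min\{w,1\}-v\le w/2.$$
But (15) and Step 1 give $\beta\ge w-Wv/2=w/2$. So $N\ge2$.

Sum (10) over the attackers of $\ell$. Each has $M-m_i>S$, and every pool $j$ differs from at least one attacker. Hence
$$X-a_\ell>S\beta+\sum_jb_jW_j(v-v_j).$$
Lemma 3(a) gives $e\le\rho a_\ell/m_\ell$, so $Se\le a_\ell$ by (5). Thus $S\beta\ge Sw-Wa_\ell$. Also, by (4), $Sw-X=W\sum_jm_j(v-v_j)$. Combining these facts with (17),
$$wa_\ell>\sum_j(Wm_j+W_jb_j)(v-v_j)\ge\sum_jn_jW_j(v-v_j)\ge a_\ell.$$
This contradicts Step 2.

*Step 4: the case $\rho>v$.* Now $y_\ell>0$. Let $J$ be the set of victims of $\ell$. Summing (9), with $i=\ell$, over the pools outside $J\cup\{\ell\}$ gives
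$$\sum_{j\notin J\cup\{\ell\}}m_j\gamma_{\ell j}\le\sum_{k\ne\ell}a_k\gamma_{\ell k},\qquad\text{so}\qquad\sum_{j\ne\ell}h_j\gamma_{\ell j}\le\sum_{j\in J}m_jW_j(v-v_j).$$
By (3) and (11),
$$b_\ell\ge wh_\ell\ge wvH-w\sum_{j\in J}m_jW_j(v-v_j).$$
Direct expansion gives $wvH=XH\kappa+W(v-X)$, and (4) gives $v-X\ge\sum_jm_j(v-v_j)$. Since $wW_j-W=ww_j-1$,
$$b_\ell\ge XH\kappa-\sum_{j\in J}m_j(v-v_j)(ww_j-1).$$
On the other hand, $b_\ell<m_\ell\mu\kappa$ by (16), and $m_\ell(1-m_\ell)\le XH$. Therefore
$$0\le m_\ell\kappa\,(1-m_\ell-\mu)<\sum_{j\in J}m_j(v-v_j)(ww_j-1). \tag{18}$$

This is impossible if $w\le1$. So $w>1$, and by Step 2 pool $\ell$ has a single attacker $i$. By (15), Step 1 and (16),
$$1/3<2W/3-1\le\beta<X/H-v<1/2.$$
It follows that $W<9/4$ and $\kappa>\beta/m_i>2/3$. Also $m_\ell\ge\rho H>1/4$, so $m_\ell\kappa>1/6$.

If $i\in J$, its term in (18) is nonpositive by Lemma 3(b). Any other term is positive only if $v_j>u$. In that case it is at most
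$$m_j(v-u)(w^2-1)<m_j\cdot\tfrac19\cdot\tfrac9{16}=m_j/16.$$
So the right side of (18) is at most $(1-m_\ell-\mu)/16$. This contradicts $m_\ell\kappa>1/6$. ∎

## VI. $p$ Identical Pools

We now show that the symmetric equilibrium of [3] is the only one, and that it attains the bound of Theorem 3 when there are no solo miners.

**Theorem 4.** *With $p$ pools of equal size $\mu$, the equilibrium is unique and symmetric. If $p\mu<1$, every pool earns less than it would without attacks. If $p\mu=1$, then $X=1/p=m_{\max}$.*

*Proof.* Consider any equilibrium. By (5), a passive pool would have $\rho_i=\mu/H>\rho_c$. So all pools are active.

Let $\ell$ and $o$ have the largest and the smallest $W_j$, respectively. Put $Y(z)=(\mu-zH)/(1-\mu)$.

At level $W_\ell$, all $\gamma_{ij}$ are nonnegative. Equations (9), (11) and (12) give $Y(v_\ell)>0$, because $\ell$ is attacked, and
$$x_{i\ell}\le\mu Y(v_\ell),\qquad h_o\le v_\ell H+tY(v_\ell).$$
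At level $W_o$, Lemma 3(a) gives $\gamma_{ij}\le0$ for $j\ne i$, and $\gamma_{io}=0$ for $i\ne o$. The same equations give
$$x_{io}\ge\mu Y(v_o)\quad(i\ne o),\qquad h_\ell\ge v_oH+tY(v_o).$$

Since $w_\ell v_o\ge w_ov_\ell$ and $w_\ell Y(v_o)\ge w_oY(v_\ell)$, we obtain $w_\ell h_\ell\ge w_oh_o$. With (3),
$$(p-1)\mu Y(v_\ell)\ge b_\ell\ge w_\ell h_\ell\ge w_oh_o\ge b_o\ge(p-1)\mu Y(v_o).$$
As $Y$ is strictly decreasing, all $v_j$ have a common value $v$. Then $\gamma_{ij}=0$ and $x_{ij}=\mu Y(v)$ for all $i\ne j$.

Comparing with $X=p\mu v$ gives $v=(p-1)Y(v)$, that is,
$$p(p-1)\mu v^2-(p-\mu)v+(p-1)\mu=0.$$
The roots have product $1/p$, and Theorem 3 requires $v\le1/p$. So $v$ is the smaller root, and the profile is determined. Existence is Theorem 1.

Each pool earns $(1-v)/(1-p\mu v)$, which is below 1 if $p\mu<1$. If $p\mu=1$, the roots are $1/p$ and 1, so $X=1/p$. ∎

## VII. Small Pools

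**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that, for any number of pools, the equilibrium is unique whenever $m_{\max}\le\varepsilon_0$.*

*Proof.* Let $\varepsilon=m_{\max}$ be sufficiently small. All constants in $O(\cdot)$ are absolute. Matrices are indexed by pools, and $\|\cdot\|$ is the largest absolute column sum.

*One equilibrium.* By Theorem 3, Lemma 4 and (5), $m_i\le\rho_i\le m_i/(1-\varepsilon)$. So $v_j=O(\varepsilon)$ by Lemma 3(c). With $\Pi_j=\sum_i\pi_{ij}$, (2) reads
$$1-v_j=(1-\Pi_j)(1-e_j). \tag{19}$$
Hence $\|\pi\|$ and all $e_j$ are $O(\varepsilon)$.

Let $\Gamma=(I-\pi)^{-1}$, so that $q_{ij}=\Gamma_{ij}/\Gamma_{ii}$ and $\Gamma_{ii}\ge1$. Let $Q$ be the matrix $(q_{ij})$ with its diagonal set to zero. Then $\|Q\|=O(\varepsilon)$. The matrix $s=Q\pi$ has the return probabilities $s_{ii}$ on its diagonal, and $q_{ij}=\pi_{ij}+s_{ij}$ for $i\ne j$. Condition (8) becomes
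$$\pi_{ij}=(W_j\rho_i-s_{ij}-w_j)_+=(m_i-v_j+z_{ij})_+\qquad(i\ne j), \tag{20}$$
where $z_{ij}=W_j\rho_i-m_i-w_jv_j-s_{ij}$. We have $|z_{ij}|=O(\varepsilon^2)$, and $z_{ij}\le C\varepsilon m_i$ for an absolute constant $C$.

By the definition of $e_i$,
$$e_i=\sum_{j\ne i}\frac{m_j}{1-\Pi_j}\,g_i(v_j,z_{ij}),\qquad g_i(v,z)=\frac{v\,(m_i-v+z)_+}{m_i}. \tag{21}$$
On the region $v\ge0$, $z\le C\varepsilon m_i$, the function $g_i$ is $(1+C\varepsilon)$-Lipschitz in each variable and at most $(1+C\varepsilon)^2m_i/4$. In particular $e_i\le m_i/4+O(\varepsilon^2)$.

*Two equilibria.* Let $x$ and $x'$ be equilibria. For any quantity $\phi$, write $d\phi=\phi'-\phi$. Put
$$\Delta=\max_j|dv_j|,\qquad E=\max_i|de_i|,\qquad A=\|d\pi\|.$$
From $d\Gamma=\Gamma'(d\pi)\Gamma$ we get $\|dQ\|=O(A)$, and so $\|ds\|=O(\varepsilon A)$. By (4), $|dH|\le\Delta$. Then (5) gives
$$|d(W_j\rho_i)|=O\big(m_i(\Delta+E+\varepsilon A)\big).$$

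In the first formula of (20), changing only the term $w_j$ moves all entries of column $j$ in the same direction. The triangle inequality and (19) therefore give
$$\sum_i|d\pi_{ij}|\le|d\Pi_j|+2\sum_{i\ne j}|d(W_j\rho_i-s_{ij})|=O(\Delta+E+\varepsilon A).$$
So $A=O(\Delta+E)$ and $|dz_{ij}|=O(\varepsilon(\Delta+E))$. Now (21) gives $E\le\Delta+O(\varepsilon(\Delta+E))$. We conclude that
$$E\le(1+O(\varepsilon))\Delta,\qquad A=O(\Delta),\qquad|dz_{ij}|=O(\varepsilon\Delta). \tag{22}$$
If $\Delta=0$, then $\pi=\pi'$. Since $x_{ij}=m_j\pi_{ij}/(1-\Pi_j)$, this gives $x=x'$.

Otherwise, exchanging the equilibria if necessary, choose $j$ with $dv_j=\Delta>0$. By (20) and (22), $\pi'_{ij}\le(\pi_{ij}-\Delta/2)_+$ for all $i$. So $d\Pi_j\le-\min\{\Pi_j,\Delta/2\}$. By (19), $\Delta=(1-e'_j)\,d\Pi_j+(1-\Pi_j)\,de_j$. Hence
$$de_j\ge\Delta+\tfrac12\min\{\Pi_j,\Delta/2\}. \tag{23}$$

Together with (22), this forces $\Pi_j=O(\varepsilon\Delta)=O(\varepsilon^2)$. Then $v_j\le\Pi_j+e_j\le\varepsilon/4+O(\varepsilon^2)$. By (20), $m_i\le\varepsilon/4+O(\varepsilon^2)$ for every $i\ne j$. Thus $m_j=\varepsilon$.

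Consider a pool $k\ne j$ in either equilibrium. Lemma 3(c) gives $u_k^2\le1-\rho_j\le1-\varepsilon$, so $v_k\ge\varepsilon/2$. By Lemma 3(a), only $j$ can attack $k$. Therefore
$$v_k\le\pi_{jk}+e_k\le(\varepsilon-v_k)_++\varepsilon/16+O(\varepsilon^2).$$
So $\varepsilon/2\le v_k\le17\varepsilon/32+O(\varepsilon^2)$. For $v$ in this range and $|z|=O(\varepsilon^2)$,
$$|\partial g_j/\partial v|=|\varepsilon-2v+z|/\varepsilon\le1/16+O(\varepsilon).$$
Now (21) and (22) give $de_j\le(1/16+O(\varepsilon))\Delta$, contradicting (23). ∎

## VIII. Discussion

### A. Winners and Losers

The pools together earn $1-t/H$. When there are solo miners, this is less than $M$ in every equilibrium, so the pools lose as a group. For two pools, Eyal observed numerically that only a majority pool can gain. That threshold does not extend to many pools.

**Proposition 1.** *The following hold in every equilibrium.*

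*(a) If $M\le1/2$, then $r_j<1$ for all pools but at most one.*

*(b) If $m_k\le m_1(M-m_1)/4$ for all $k\ne1$, then $r_1>1$.*

*Proof.* Since $r_j=(1-v_j)/(1-X)$, the sign of $r_j-1$ is that of $X-v_j$. Lemma 3(c) gives $v_j>\rho_i/2$ for $i\ne j$, and with (4) it gives $X<M\rho_c$.

(a) For $j\ne c$ we have $v_j>\rho_c/2>X$.

(b) For $j\ne1$ we have $v_j>m_1/2$, so $X>m_1(M-m_1)/2$. For $k\ne1$, (5) and Theorem 2 give $\rho_k\le2m_k\le m_1(M-m_1)/2$. By Lemma 3(a), such a pool can attack only pool 1. If one does, then $v_1<\rho_k<X$. If none does, pool 1 plays a best response to passive pools. This earns more than 1, because $f_{1j}>W_j$ at the profile without attacks. ∎

Thus a pool of any size gains, provided that its rivals are sufficiently fragmented.

### B. Open Questions

We have not proved the uniqueness part of the conjecture of [5] in full. It is now known for two pools [5], for identical pools, and for sufficiently small pools. We have not computed $\varepsilon_0$.

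The bound $X\le m_{\max}$ is attained when $m_{\max}=1/k$ for an integer $k\ge2$. We do not determine the worst case for other values. Our model also excludes fees, miner migration, and the betraying infiltrators of [5].

## IX. Related Work

### A. Equilibria of the Pool Game

Rosenfeld [2] described block withholding. Courtois and Bahack [6] and Luu et al. [7] showed that it can profit the attacker. The game, the revenue equations and the symmetric equilibrium are due to Eyal [3].

The closest results to ours are those of [4] and [5]. They contain the case $p=2$ of Theorems 1, 2, 4 and 5. Their explicit solution for two pools without solo miners also gives Theorem 3 in that case. The conjecture in [5] was based on experiments with three pools.

Zhao [8] takes a topological approach and reports that no equilibrium exists once there are three distinct pool sizes. Theorem 1 shows that this conclusion does not apply to Nash equilibria of the game of [3].

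### B. Other Attacks and Payout Rules

Chen et al. [9] show that a sufficient bonus for the miner who finds a block makes restraint an equilibrium for any number of pools. Kwon et al. [10] study attackers that use withheld blocks to create forks. Doger and Ulukus [11] study withholding under pay-per-share. These works change the payoffs or the available actions.

### C. Techniques

Random walks are a familiar tool for analyzing best responses in PageRank games, introduced by Hopcroft and Sheldon [12]. The logarithmic variables in Lemma 2 are the standard device of geometric programming [13]. The projection step in Theorem 1 is the usual existence argument for variational inequalities [14].

## X. Conclusion

The pool block withholding game has a pure equilibrium for every collection of pools. Every such equilibrium involves attacks, but they consume at most half of the pooled power, and never more than the power of the largest pool. The equilibrium is unique when the pools are identical or sufficiently small. In this model, a limit on the size of individual pools also limits the total power lost to block withholding, however many pools there are.
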